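# On the Communication Cost of Bayesian Agreement: Below the Quadratic Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesian agents share a prior, hold private information, and talk until their expectations of a $[0,1]$-valued variable are close. Aaronson (2005) showed that $O(1/(\delta\varepsilon^2))$ bits bring them within $\varepsilon$ with probability $1-\delta$, and asked whether this bound is tight. We show that its exponent is not. For every $\delta>0$ there is a $c>0$ such that $O_\delta(\varepsilon^{-2+c})$ bits suffice. The protocol is deterministic and works for every prior, with no assumption on how the two inputs are correlated. The main ingredient is a structural theorem: if both expectations are within $K\varepsilon$ of a constant on average, then there is a weighted rectangle of probability $K^{-O_\delta(1)}$ on which they agree to precision $\varepsilon$, apart from a $\delta$ fraction of inputs. We conjecture that subpolynomial communication is enough.

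## 1 Introduction

Predictions are often made jointly by parties who see different features of the same instance, such as a model and a human expert. Pooling the features may be impossible, but the parties can exchange short messages. Aumann [1] proved that Bayesians with a common prior cannot disagree once their posteriors are common knowledge. Geanakoplos and Polemarchakis [2] showed that they reach this point by announcing their posteriors in turn, which is called the standard protocol. We study the quantitative question:

*How many bits do two Bayesians need in order to agree within $\varepsilon$?*

Aaronson [3] proved that $O(1/(\delta\varepsilon^2))$ bits suffice for failure probability $\delta$, however large the inputs are. He gave an example on which the standard protocol needs almost $1/\varepsilon^2$ messages, and an "attenuated" protocol that does better on that example. His lower bound for arbitrary protocols is $\Omega(\log(1/\varepsilon))$, and he asked whether the upper bound can be improved.

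Agreement has since become a model of collaborative prediction. Collina, Goel, Gupta and Roth [4] recover the same rate under calibration conditions. Frongillo, Neyman and Waggoner [5] and Kong and Schoenebeck [6] ask when agreement implies accuracy. (The $O(1/\varepsilon)$ bound in [5] concerns squared disagreement, so it is again the same rate.) Nayebi [7] applies the framework to alignment, and Bedaywi et al. [8] study agreement on actions. To our knowledge, no published work improves the dependence on $\varepsilon$ for general priors.

We prove two results.

1. **A faster protocol.** For each fixed $\delta$, every prior admits a deterministic agreement protocol with $O(\varepsilon^{-2+c})$ bits, where $c=c(\delta)>0$.
2. **Large agreeing rectangles.** Disagreement can be reduced by a factor $K$ by conditioning on an event of probability $1/\mathrm{poly}(K)$, which the agents test with one randomized bit each.

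The first result answers the question of tightness, and it rules out even a lower bound of $\varepsilon^{-2+o(1)}$. Our constant $c$ is very small. We do not decide Aaronson's further question of whether some polynomial in $1/\varepsilon$ is necessary.

**Faster Agreement via Large Rectangles.** In Aaronson's analysis, a disagreement of size $\sigma$ lets one bit remove about $\sigma^2$ from the variance of the target. This is slow only when $\sigma$ is close to $\varepsilon$. In that range our agents instead test whether their inputs lie in a rectangle on which they would agree. A failed test may increase their disagreement, but on average it cannot undo progress in variance. So a polynomial bound on the size of the rectangle gives a polynomial saving.

**Finding the Rectangle.** A zero-sum game between the agents converts a *pointwise* bound on their beliefs into a much better *average* bound. To iterate, we must convert back, and deleting the inputs with extreme beliefs does not achieve this. Suppose the possible input pairs are the equally likely edges of a long path, with target values alternately 0 and 1. Only the endpoints have extreme beliefs, and deleting an endpoint creates another, as in Rubinstein's electronic mail game [9]. Our main lemma shows that either the extreme beliefs can be removed, or almost all of the disagreement can be moved onto a small set of inputs.

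The proof uses known ideas: ratio games go back to von Neumann [10], the view of a conversation as alternating martingale steps to Aumann and Hart [11], and freezing coordinates at the boundary of a cube is standard in discrepancy theory [12].

## 2 Problem Setup and Preliminaries

**Agreement protocols.** Alice holds $x\in\mathcal X$ and Bob holds $y\in\mathcal Y$. Both sets are finite, and $(x,y)$ is drawn from a known prior $P$. We discard inputs of probability zero. The target is a known function $f(x,y)\in[0,1]$. A target that depends on further hidden variables can be replaced by its expectation given $(x,y)$, so this is the model of [3].

After a transcript $\Pi$, the agents' beliefs are $A=\mathbb E[f\mid x,\Pi]$ and $B=\mathbb E[f\mid y,\Pi]$. They *$(\varepsilon,\delta)$-agree* if $\Pr[|A-B|>\varepsilon]\le\delta$. Each partial transcript determines a public posterior. Its *spread* is
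$$\sigma=\mathbb E|A-\mu|+\mathbb E|B-\mu|,\qquad \mu=\mathbb E f,$$
with expectations taken under that posterior.

**Weighted rectangles.** We call the elements of $V=\mathcal X\sqcup\mathcal Y$ vertices, and the pairs in the support of $P$ edges. For nonnegative weights $u$ on $V$, put
$$Q(x,y)=P(x,y)u(x)u(y),\qquad Z=\sum_{x,y}Q(x,y).$$
The *mass* $m(v)$ is the sum of $Q$ over the edges at $v$, and $m(U)=\sum_{v\in U}m(v)$. If $u\le1$ and each agent independently says "yes" with probability equal to the weight of their input, then both say "yes" with probability $Z$, and the posterior becomes $Q/Z$.

**Imbalances.** Given a *center* $c\in\mathbb R$, define
$$q(x)=\sum_yQ(x,y)\,(f(x,y)-c),\qquad q(y)=-\sum_xQ(x,y)\,(f(x,y)-c).$$
Under $Q/Z$ the beliefs are $c+q(x)/m(x)$ and $c-q(y)/m(y)$. The opposite signs give $\sum_{v}q(v)=0$. We write $z_+=\max(z,0)$.

## 3 Main Results

### 3.1 Improved upper bound for every prior

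**Theorem 3.1.** *For every $\delta\in(0,1)$ there is a $c(\delta)>0$ with the following property. For every $P$, $f$ and $\varepsilon\in(0,1)$, some deterministic protocol makes Alice and Bob $(\varepsilon,\delta)$-agree using $O_\delta(\varepsilon^{-2+c(\delta)})$ bits in the worst case.*

**Remark 1.** The constants do not depend on $P$, $f$ or the sizes of the input sets. The proof gives $c(\delta)=\exp(-\exp(O(1/\delta)))$. We make no claim about computational efficiency.

### 3.2 Large agreeing rectangles

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is a $C=C(\delta)\ge3$ with the following property. Suppose the spread of $P$ is at most $K\varepsilon$, where $K\ge2$ and $\varepsilon>0$. Then there are weights $u:V\to(0,1]$, a center $c$ and a set $U\subseteq V$ such that*
$$Z\ge K^{-C},\qquad m(U)\le\delta Z,\qquad \sum_{v\notin U}|q(v)|\le\varepsilon Z .$$

By Markov's inequality, the agents $(\varepsilon/\delta,2\delta)$-agree under $Q/Z$.

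**Remark 2.** A polynomial loss in $K$ is unavoidable. Let $x,y$ be independent and uniform on a fine grid in $[0,1]$, and let $f=K\varepsilon(x+y)$ with $K\varepsilon\le1/2$. For $\delta\le 1/2$, the conclusion forces a constant fraction of each reweighted marginal into an interval of length $O(1/K)$. Hence $Z=O(K^{-2})$.

### 3.3 The protocol

A *trial* is a deterministic protocol whose transcript ends in a public declaration of success or failure.

**Lemma 1.** *Let $\varepsilon,\delta\in(0,1)$ and $K\ge2$. If the spread is at most $K\varepsilon$, there is a trial with $O(\log(K^C/\varepsilon))$ bits that succeeds with probability at least $\varepsilon K^{-C}/2$. Conditioned on success, the agents $(20\varepsilon/\delta,5\delta)$-agree.*

> **Protocol 1.** Set $K=\varepsilon^{-1/(2C)}$. Repeat the following for the current public posterior.
>
> 1. If $\sigma>K\varepsilon$, the agent who contributes more to $\sigma$ announces whether their belief exceeds $\mu$.
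> 2. Otherwise, run the trial of Lemma 1, and stop if it succeeds.

## 4 Proof Sketches

### 4.1 Proof sketch of Theorem 3.1

Each use of step 1 removes $\Omega(K^2\varepsilon^2)$ from the variance of $f$, so this step is used $O(\varepsilon^{-2+1/C})$ times in expectation. Each trial succeeds with probability $\Omega(\varepsilon^{3/2})$, so the trials cost less than that.

Lemma 1 is a deterministic form of Theorem 3.2. Rounding the weights at random to $\{0,1\}$ preserves the beliefs unless one agent can guess the other's input with noticeable probability. In that case a hash confirms the guess, and the agent announces $f$. The details are in Appendix A.

### 4.2 Proof sketch of Theorem 3.2

We fix constants that depend only on $\delta$:
$$n=\lceil1300/\delta\rceil,\qquad \gamma=4^{-n}/16,\qquad \kappa=\gamma^3/16,$$
together with the exponent $\theta=\theta(\kappa)\in(0,1)$ of Lemma 4 in Appendix D.

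We also fix a floor $\tau\in(0,1)$. From now on, weights are positive and may exceed 1. A vertex is *free* if $\tau<u(v)<1$, and *frozen* otherwise. Frozen weights are never changed again, and frozen vertices will be placed in $U$. To show that they have little mass, we track the moment
$$\Gamma=\frac1Z\sum_v m(v)\,u(v)^\theta .$$

**Definition 1.** A pair $(u,c)$ is *$S$-capped* if, for one of the two choices of sign,
$$\sum_{v\text{ free}}\big(\pm q(v)-S\,m(v)\big)_+\le8\gamma SZ\qquad\text{and}\qquad\sum_{v\text{ frozen}}\pm q(v)\le8\gamma SZ .$$

With the plus sign, this says roughly that Alice's belief is at most $c+S$ and Bob's is at least $c-S$. We alternate between two lemmas.

**Lemma 2 (from capped to small on average).** *If $(u,c)$ is $S$-capped, then there are a center $c'$ and weights $u'$, obtained by multiplying each free weight by a factor in $[2^{-n},2^n]$, such that*
$$\sum_{v\text{ free for }u}|q'(v)|\le\frac{20S}{n}\,Z'.$$

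**Lemma 3 (from small on average to capped or finished).** *Suppose $(u_0,c)$ satisfies $\sum_{v\text{ free}}|q_0(v)|\le sZ_0$, and $0<\varepsilon\le s$. Then the free weights can be reassigned within $[\tau,1]$ so that, for some $X\in[\varepsilon/s,18]$, the new weights $u$ satisfy*
$$Z\ge Z_0/3,\qquad \Gamma\le18^5X^{-4}\,\Gamma_0,$$
*and one of the following holds:*

*(a) there is a set $U$ with $m(U)\le3\delta Z$ and $\sum_{v\text{ free},\,v\notin U}|q(v)|\le16\varepsilon Z$;*

*(b) $(u,c)$ is $S$-capped with $S=12X^{1/3}s/\delta$.*

For Lemma 2, Alice reweights her inputs to raise the mean of $f$, and Bob reweights his to lower it. The cap confines the value of this game to an interval of length $4S$. So at some point a slightly larger strategy set barely helps either player, which means that both beliefs are nearly constant.

For Lemma 3, we minimize a concave function of the total imbalances inside and outside a set $U$. A skew-symmetric linear system supplies one perturbation for each agent. Together they scale the positive imbalance outside $U$ and leave the positive imbalance inside $U$ unchanged. If both parts were substantial, concavity would then give a descent direction.

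The system needs a damping term to keep $\Gamma$ under control, and damping introduces errors. We store these errors on the edges, where Lemma 4 shows that they are arbitrarily cheap. Full proofs are in Appendices B to D.

## 5 Conclusion

The communication needed for two Bayesians to agree is polynomially smaller than $1/\varepsilon^2$ for every prior. A wide gap to the lower bound of $\Omega(\log(1/\varepsilon))$ remains. By Remark 2, the analysis above cannot close it, because it tests a single rectangle at a time. We expect the lower bound to be closer to the truth.

**Conjecture 1.** *For every fixed $\delta>0$, $(\varepsilon,\delta)$-agreement can be reached under every prior with $\varepsilon^{-o(1)}$ bits.*

## A Improved Upper Bound: Proof of Theorem 3.1

**Proof of Lemma 1.** Take $u,c,U$ from Theorem 3.2. All beliefs lie in $[0,1]$, so we may move $c$ into $[0,1]$ without increasing any $|q(v)|$. Put $p=\varepsilon K^{-C}\le\varepsilon Z$. Call an edge *prominent* if $P(x,y)\ge p^2P(x)$ or $P(x,y)\ge p^2P(y)$.

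*Case 1: the prominent edges have total probability less than $p$.* Draw independent $u'(v)\in\{0,1\}$ with means $u(v)$. Then $\mathbb EZ'=Z$ and $\mathbb E\,m'(U)=m(U)$. For each $x$,
$$\mathbb E|q'(x)|\le|q(x)|+\mathbb E\Big|\sum_yP(x,y)\,(u'(y)-u(y))\,(f(x,y)-c)\Big| .$$
In the last sum, the prominent edges contribute at most their total probability. The remaining part has mean zero and variance at most $p^2P(x)^2$. The same holds for each $y$, so
$$\mathbb E\sum_{v\notin U}|q'(v)|\le\varepsilon Z+4p\le5\varepsilon Z .$$
Hence some outcome satisfies
$$Z'-\frac{m'(U)}{4\delta}-\frac{1}{20\varepsilon}\sum_{v\notin U}|q'(v)|\ \ge\ \frac Z2 .$$
Fix this outcome. The agents announce $u'(x)$ and $u'(y)$, and the trial succeeds if both are 1. This has probability $Z'\ge K^{-C}/2$.

Given success, one of the inputs lies in $U$ with probability at most $4\delta$. By Markov's inequality, the probability that neither does and $|A-c|+|B-c|>20\varepsilon/\delta$ is at most $\delta$.

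*Case 2: the prominent edges have total probability at least $p$.* By symmetry, assume that the edges with $P(y\mid x)\ge p^2$ have probability at least $p/2$. Call such a $y$ a *candidate* for $x$. Each $x$ has at most $p^{-2}$ candidates.

Hash $\mathcal Y$ uniformly at random into $\lceil1/(p^3\varepsilon)\rceil$ buckets. The probability that $y$ collides with a different candidate for $x$ is at most $p\varepsilon$. Fix a hash function that meets this bound.

Bob sends the hash of $y$. If some candidate matches it, Alice takes the first such $\hat y$, declares success, and announces $f(x,\hat y)$ to precision $\varepsilon$. Call the announced value $\hat f$. If no candidate matches, she declares failure. This uses $O(\log(1/p))$ bits and succeeds with probability at least $p/2$.

Given success, $\hat y\ne y$ with probability at most $2\varepsilon$, so $|f-\hat f|$ has conditional mean at most $3\varepsilon$. Since $\hat f$ is public, Jensen's inequality gives the same bound for $|A-\hat f|$ and $|B-\hat f|$. Markov's inequality finishes the proof. ∎

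**Proof of Theorem 3.1.** We may assume that $\varepsilon$ is small enough that $K=\varepsilon^{-1/(2C)}\ge2$. Run Protocol 1. The public mean $\mu$ is a martingale in $[0,1]$, so the expected sum of its squared increments is at most $1/4$.

Suppose Alice speaks in step 1. The sign of $A-\mu$ is determined by her message, so the new mean $\mu'$ satisfies
$$\mathbb E|\mu'-\mu|=\mathbb E|A-\mu|\ge K\varepsilon/2 .$$
The same holds when Bob speaks. Step 1 is therefore used at most $(K\varepsilon)^{-2}=\varepsilon^{-2+1/C}$ times in expectation.

Whatever the history, a trial succeeds with probability at least $\varepsilon^{3/2}/2$. So the expected number of trials is at most $2\varepsilon^{-3/2}$, and each costs $O(\log(1/\varepsilon))$ bits. Since $C\ge3$, the expected total length is at most some $T=O(\varepsilon^{-2+1/C})$.

The protocol stops only after a successful trial. Averaging Lemma 1 over the history preceding that trial shows that the agents then $(20\varepsilon/\delta,5\delta)$-agree.

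Now cut the protocol off after $\lceil T/\delta\rceil$ bits. This affects transcripts of total probability at most $\delta$ and leaves the beliefs on all other transcripts unchanged. We obtain $(20\varepsilon/\delta,6\delta)$-agreement, and rescaling $\varepsilon$ and $\delta$ proves the theorem. ∎

## B Large Agreeing Rectangles: Proof of Theorem 3.2

**Proof of Lemma 2.** Replacing $f-c$ by $c-f$ if necessary, assume that Definition 1 holds with the plus sign.

Let $\mathcal A_i$ be the set of multipliers $\alpha:\mathcal X\to[2^{-i},2^i]$ that equal 1 on frozen vertices. Define $\mathcal B_i$ in the same way for Bob. With $Q,q,m,Z$ referring to the given pair $(u,c)$, put
$$Z(\alpha,\beta)=\sum_{x,y}Q\,\alpha(x)\beta(y),\qquad G(\alpha,\beta)=\sum_{x,y}Q\,\alpha(x)\beta(y)\,(f-c)-\sum_{x\text{ frozen}}q(x).$$

For $0\le i\le n$ and $z\in\mathbb R$, consider the game with payoff $G-zZ$, in which Alice maximizes over $\mathcal A_i$ and Bob minimizes over $\mathcal B_{n-i}$. The payoff is affine in each strategy, so the minimax theorem applies. Since $Z(\alpha,\beta)$ is bounded away from zero, the value decreases continuously and strictly from $+\infty$ to $-\infty$ as $z$ grows. Let $z_i$ be its zero. Increasing $i$ helps Alice and hurts Bob, so $z_0\le\dots\le z_n$.

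We next bound these numbers. Recall that $8\gamma=4^{-n}/2$, and note that $Z(\alpha,1)$ and $Z(1,\beta)$ are at least $2^{-n}Z$. For $\alpha\in\mathcal A_n$ and $\beta\in\mathcal B_n$, the cap gives
$$G(\alpha,1)=\sum_{x\text{ free}}\alpha(x)q(x)\le S\,Z(\alpha,1)+2^n\cdot8\gamma SZ\le2S\,Z(\alpha,1),$$
$$-G(1,\beta)=\sum_{y\text{ free}}\beta(y)q(y)+\sum_{v\text{ frozen}}q(v)\le S\,Z(1,\beta)+(2^n+1)\,8\gamma SZ\le2S\,Z(1,\beta).$$
Thus $z_0\ge-2S$ and $z_n\le2S$. So some $i<n$ has $\Delta:=z_{i+1}-z_i\le4S/n$.

Let $\alpha\in\mathcal A_i$ be optimal for Alice in game $i$ at $z=z_i$. Let $\beta\in\mathcal B_{n-i-1}$ be optimal for Bob in game $i+1$ at $z=z_{i+1}$. These multipliers define $u'$, and
$$z_iZ'\le G(\alpha,\beta)\le z_{i+1}Z'.$$
Take $c'=c+z_{i+1}$. Let $a(x)=\frac12\operatorname{sign}q'(x)$ for free $x$, and $a(x)=0$ otherwise. Then $\alpha(1+a)\in\mathcal A_{i+1}$, so the optimality of $\beta$ gives
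$$0\ge G(\alpha(1+a),\beta)-z_{i+1}Z(\alpha(1+a),\beta)\ge-\Delta Z'+\tfrac12\sum_{x\text{ free}}|q'(x)| .$$
Alice's free vertices therefore contribute at most $2\Delta Z'$.

Perturbing $\beta$ within $\mathcal B_{n-i}$ and using the optimality of $\alpha$ gives the same bound for Bob, at the center $c+z_i$. Moving his center to $c'$ adds at most $\Delta Z'$. The total is at most $5\Delta Z'\le20SZ'/n$. ∎

**Proof of Theorem 3.2.** Let $\zeta=K^{-C_3}$, where $C_3$ is chosen below, and let $\tau=\zeta^3$. Start from $u\equiv\zeta$, $c=\mathbb Ef$ and $s=K\varepsilon$. With $C_1=5n+12$, we maintain the invariant
$$\sum_{v\text{ free}}|q(v)|\le sZ,\qquad \Gamma\le2\zeta^\theta\Big(\frac{K\varepsilon}{s}\Big)^{C_1},\qquad Z\ge\zeta^2\Big(\frac{s}{K\varepsilon}\Big)^{C_1}.\tag{1}$$
It holds at the start.

While $s\ge\varepsilon$, apply Lemma 3. In case (a), stop. In case (b), apply Lemma 2 and replace $s$ by $rs$, where
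$$r=(X/144)^{1/3}\in\big[\varepsilon/(6s),\,1/2\big].$$
This step preserves (1), for the following reasons.

- No frozen vertex becomes free, and $20S/n=240X^{1/3}s/(\delta n)\le rs$.
- Lemma 3 multiplies $\Gamma$ by at most $18^5X^{-4}\le r^{-12}$. Lemma 2 multiplies it by at most $32^n\le r^{-5n}$.
- Together the two lemmas multiply $Z$ by at least $4^{-n}/3\ge r^{2n+2}$.

Each step at least halves $s$, so the process stops, and it does so with $s\ge\varepsilon/6$. If it stops because $s<\varepsilon$, conclusion (a) of Lemma 3 holds with $U=\emptyset$. So (a) holds at the end in either case.

A final application of Lemma 3 costs a further factor of at most $18^5K^4$ in $\Gamma$ and at most 3 in $Z$. Since $K\ge2$, the final weights satisfy
$$\Gamma\le\zeta^\theta K^{C_2},\qquad Z\ge\zeta^2K^{-C_2},$$
for some $C_2=O(n)$ that does not depend on $C_3$.

Only free weights are ever changed, so all weights are at most $2^n$. The vertices with $u\ge1$ have mass at most $\Gamma Z$, and those with $u\le\tau$ have mass at most $2^{n+1}\tau$. The frozen mass is therefore at most
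$$(\zeta^\theta+2^{n+1}\zeta)\,K^{C_2}Z .$$
This is at most $\delta Z$ for a suitable $C_3=O(n/\theta)$.

Add the frozen vertices to $U$ and divide all weights by $2^n$. Now $u\le1$, and
$$Z\ge K^{-O(n/\theta)},\qquad m(U)\le4\delta Z,\qquad \sum_{v\notin U}|q(v)|\le16\varepsilon Z .$$
Applying this result with $(\delta/4,\varepsilon/16,16K)$ in place of $(\delta,\varepsilon,K)$ proves the theorem. ∎

## C Removing Extreme Beliefs: Proof of Lemma 3

The argument does not use the range of $f$. By shifting and scaling, assume that $c=0$ and $s=1$, so that $\varepsilon\le1$. Let $\psi$ and $d$ be the functions of Lemma 4 in Appendix D.

### C.1 An extremal configuration

A *configuration* consists of:

- weights $u$ that equal $u_0$ on the vertices frozen under $u_0$, and lie in $[\tau,1]$ elsewhere;
- a set $U\subseteq V$;
- two real functions $g,e$ on the edges;
- a number $\lambda\in(0,1]$.

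Below, "free" refers to $u$. The *corrected imbalances* are
$$\tilde q(x)=\sum_yQ\,(f-g-e),\qquad \tilde q(y)=-\sum_xQ\,(f-g).$$
The *cost* of the corrections is
$$R=\frac1Z\sum_{x,y}Q\,\psi(g,e,\ell),\qquad\text{where}\quad\ell(x,y)=\frac{\lambda\,\big(u(x)^\theta+u(y)^\theta\big)}{\Gamma_0}.$$
By Lemma 4(i),
$$R\ge\lambda\Gamma/\Gamma_0\qquad\text{and}\qquad\sum_v|q(v)-\tilde q(v)|\le\kappa RZ,\tag{2}$$
with equality in the first bound when $g=e=0$.

We split the corrected imbalance by sign and by membership in $U$:
$$L_\pm=\frac1Z\sum_{v\text{ free},\,v\notin U}(\pm\tilde q(v))_+,\qquad H_\pm=\frac1Z\sum_{v\text{ free},\,v\in U}(\pm\tilde q(v))_+ .$$
Put $L=L_++L_-$ and $X=L+R+\varepsilon$. The letter $Y$ will range over the four quantities $L_+,L_-,H_+,H_-$. We minimize
$$J=\frac{m(U)}{\delta Z}+\frac{Z_0}{Z}+W,\qquad\text{where}\quad W=\lambda^{-1/8}X^{1/2}\prod_Y(Y+\gamma X)^{\gamma/4}.$$

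The configuration $u=u_0$, $U=\emptyset$, $g=e=0$, $\lambda=1$ has $L\le1$ and $X\le3$. Hence it has $W\le2$ and $J\le3$.

Since $\gamma^{2\gamma}\ge1/2$, every configuration satisfies
$$W^2\ge\tfrac12\lambda^{-1/4}X^{1+2\gamma}.\tag{3}$$
So $J\le3$ implies $X\le18$ and $\lambda\ge18^{-4}X^{4+8\gamma}$. Together with (2), it therefore implies
$$m(U)\le3\delta Z,\qquad Z\ge Z_0/3,\qquad \varepsilon\le X\le18,\qquad \Gamma/\Gamma_0\le X/\lambda\le18^5X^{-4}.\tag{4}$$

The minimum of $J$ is attained. Indeed, on the set $\{J\le3\}$ the number $\lambda$ is bounded away from zero. The functions $g,e$ are bounded there, because $R\le18$ and each $Q(x,y)$ is bounded away from zero. Being free is an open condition on $u$, so each $Y$ is lower semicontinuous, and hence so is $J$.

Fix a minimizer. By (4), it remains to prove (a) or (b).

### C.2 Two exchange arguments

**Claim 1.** $L+\varepsilon>X/8$.

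*Proof.* Suppose not. Replace $g$ and $e$ by 0, and $\lambda$ by $\lambda/16$. By (2), the new cost is at most $R/16$, while $L$ and each $Y$ grow by at most $\kappa X$. So the new value of $X$ is at most $X/8+\kappa X+X/16\le X/4$. No factor $Y+\gamma X$ increases, because $\kappa+\gamma/4\le\gamma$. Hence $W$ is multiplied by at most $16^{1/8}/2<1$, which contradicts minimality. ∎

If $X\le16\varepsilon$, then (2) gives $\sum_{v\text{ free},\,v\notin U}|q(v)|\le(L+\kappa R)Z\le16\varepsilon Z$, which is (a).

From now on assume that $X>16\varepsilon$. Claim 1 then gives $L>X/16$. Negating $f,g,e$ swaps the two signs and preserves $J$, so we may assume
$$L_+\ge X/32.\tag{5}$$
We will prove (b) with the plus sign, where $S=12X^{1/3}/\delta$.

**Claim 2.** *Every free $v\notin U$ satisfies $|\tilde q(v)|\le S\,m(v)$.*

*Proof.* Let $\xi=|\tilde q(v)|/Z$, so that $\xi\le X$. Move $v$ into $U$. Then $X$ falls by $\xi$. Only one of the factors $Y+\gamma X$ can grow, and its logarithm grows by at most $\xi/(\gamma X)$. So $\log W$ changes by at most $-\xi/(2X)+\xi/(4X)$, and $W$ falls by at least $W\xi/(5X)$.

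The first term of $J$ grows by $m(v)/(\delta Z)$. Minimality, (3) and $X\le18$ now give
$$\frac{|\tilde q(v)|}{m(v)}\le\frac{5X}{\delta W}\le\frac{5\sqrt2\,X^{1/2-\gamma}}{\delta}\le\frac{12X^{1/3}}{\delta}.\qquad∎$$

### C.3 A second-order argument

**Claim 3.** *Let $M=L_-+H_-$. Then $H_+\le\gamma X$ and $M-L_+\le7\gamma X$.*

*Proof.* We construct two curves of configurations through the minimizer, one for each agent, and use the second-order condition along both.

*Step 1: a linear system.* Define a skew-symmetric matrix $N$ on $V$ by
$$N(x,y)=-N(y,x)=Q(x,y)\,(f-g)(x,y)$$
on edges, with all other entries zero. On each edge write $d=d(g,e,\ell)>0$, and let $D(v)$ be the sum of $Qd$ over the edges at $v$. Let $I$ be the set of free $v\notin U$ with $\tilde q(v)>0$.

There is a unique $w:V\to\mathbb R$ that vanishes on frozen vertices and satisfies
$$(Nw)(v)+D(v)w(v)=\tilde q(v)\mathbf 1_I(v)-|\tilde q(v)|\,w(v)\qquad\text{for all free }v.\tag{6}$$
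This is because the symmetric part of the system's matrix is the positive diagonal matrix with entries $D(v)+|\tilde q(v)|$. Write $a$ and $b$ for the restrictions of $w$ to $\mathcal X$ and $\mathcal Y$.

Multiply (6) by $w(v)$ and sum over $v$. The term involving $N$ vanishes by skew-symmetry, which leaves
$$\sum_{x,y}Q\,d\,\big(a(x)^2+b(y)^2\big)+\sum_{v\notin I}|\tilde q|\,w^2=\sum_{v\in I}\tilde q\,(w-w^2)\le\frac{ZL_+}{4}.\tag{7}$$

*Step 2: two curves.* Keep $U$ and $\lambda$ fixed. For $t$ near 0, *Bob's curve* makes the replacements
$$u(y)\mapsto u(y)\,(1+tb(y)),\qquad e\mapsto\frac{e-t\,d\,a(x)}{1+tb(y)}.$$
*Alice's curve* makes the replacements
$$u(x)\mapsto u(x)\,(1+ta(x)),\qquad g\mapsto g+\frac{t\,d\,b(y)}{1+ta(x)},\qquad e\mapsto e-\frac{t\,d\,b(y)}{1+ta(x)}.$$
Here $a,b,d$ are held at their values at the minimizer. For small $|t|$ both curves consist of configurations, and the set of free vertices does not change.

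Substitute each curve into the definition of $\tilde q$. At a free vertex $v$, the corrected imbalance becomes exactly
$$\begin{cases}\tilde q(v)+t\,\tilde q(v)w(v)&\text{if $v$ belongs to the owner of the curve,}\\[2pt] \tilde q(v)+t\,\big((Nw)(v)+D(v)w(v)\big)&\text{otherwise.}\end{cases}\tag{8}$$
By (6), both increments vanish when $\tilde q(v)=0$. So for small $|t|$, no free $\tilde q(v)$ changes sign. It follows that along either curve, $Z$, $m(U)$ and each $ZY$ are affine in $t$.

Let primes denote derivatives at $t=0$. Lemma 4(ii) and (7) give, along either curve,
$$(ZX)''=(ZR)''\le\kappa\sum_{x,y}Q\,d\,(a^2+b^2)\le\kappa ZX/4.\tag{9}$$

*Step 3: the second-order condition.* Let $J^*$ be the minimum value. Along either curve, $Z\cdot(J-J^*)$ is nonnegative and vanishes at $t=0$, so its second derivative there is nonnegative. It differs from $ZW$ by an affine function of $t$. Hence $(ZW)''\ge0$.

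Write
$$ZW=\lambda^{-1/8}\prod_{i=0}^5F_i^{\,\beta_i}.$$
Here $F_0=Z$ has exponent $\beta_0=\frac12-\gamma$, and $F_1=ZX$ has exponent $\frac12$. The four functions $Z(Y+\gamma X)$ each have exponent $\gamma/4$. The exponents sum to 1. With $\rho_i=F_i'/F_i$, differentiating twice gives
$$0\le\frac{(ZW)''}{ZW}=\sum_i\beta_i\frac{F_i''}{F_i}-\sum_{i<j}\beta_i\beta_j(\rho_i-\rho_j)^2 .$$
By (9), each $F_i''/F_i$ is at most $\kappa/4$. Also $\beta_0\beta_i\ge\gamma/16$ for $i\ge1$. Therefore, along either curve,
$$|\rho_i-\rho_0|\le\sqrt{4\kappa/\gamma}=\gamma/2 .$$

Let $\partial F$ be the sum of the first derivatives of $F$ along the two curves, divided by $Z$, and let $\rho=\partial Z$. Adding the bounds for the two curves gives
$$|\partial(ZX)-\rho X|\le\gamma X,\qquad \big|\partial\big(Z(Y+\gamma X)\big)-\rho\,(Y+\gamma X)\big|\le\gamma\,(Y+\gamma X).$$
By the triangle inequality,
$$|\partial(ZY)-\rho Y|\le\gamma\,(Y+2\gamma X)\qquad\text{for each }Y.\tag{10}$$

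*Step 4: comparing the rates.* By (6) and (8), the two derivatives of $\tilde q(v)$ at a free vertex add up to $\tilde q\,\mathbf 1_I+(\tilde q-|\tilde q|)\,w$. Hence
$$\partial(ZL_+)=L_+,\qquad\partial(ZH_+)=0,\qquad\partial(ZM)=\frac2Z\sum_{v\text{ free},\,\tilde q(v)<0}|\tilde q|\,w\le\frac{M+L_+}{2}.$$
The last inequality uses $2w\le\frac12+2w^2$ and (7). We now apply (10) three times.

- For $Y=L_+$, together with (5), it gives $|1-\rho|\le\gamma(1+64\gamma)$. So $\rho\ge1-2\gamma$.
- For $Y=H_+$, it gives $(1-3\gamma)H_+\le2\gamma^2X$. So $H_+\le\gamma X$.
- Adding it for $L_-$ and $H_-$ gives $(1-3\gamma)M-4\gamma^2X\le(M+L_+)/2$. So
$$M-L_+\le\frac{6\gamma L_++8\gamma^2X}{1-6\gamma}\le7\gamma X.\qquad∎$$

### C.4 Completing the proof

Since $X\le18$, we have $X\le S$. Claims 2 and 3, together with (2), give
$$\sum_{v\text{ free}}\big(q(v)-S\,m(v)\big)_+\le(H_++\kappa R)Z\le2\gamma SZ .$$
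Since the imbalances $q(v)$ sum to zero, Claim 3 and (2) also give
$$\sum_{v\text{ frozen}}q(v)=-\sum_{v\text{ free}}q(v)\le(M-L_+-H_++\kappa R)Z\le8\gamma SZ .$$
So $(u,c)$ is $S$-capped, which is (b). ∎

## D A Smoothing Inequality

**Lemma 4.** *For every $\kappa\in(0,1)$ there are $\theta=\exp(-O(\kappa^{-2}))\in(0,1)$ and functions $\psi,d:\mathbb R^2\times(0,\infty)\to(0,\infty)$ with the following properties.*

*(i) The function $\psi$ is $C^2$ and satisfies $\psi(-g,-e,\ell)=\psi(g,e,\ell)$ and $\psi(0,0,\ell)=\ell$. Moreover,*
$$\psi(g,e,\ell)\ge\max\big\{\ell,\ (|g|+|g+e|)/\kappa\big\}.$$

*(ii) Let $g,e,a,b\in\mathbb R$ and $\ell_1,\ell_2>0$, and put $d=d(g,e,\ell_1+\ell_2)$. Then both functions*
$$t\mapsto(1+tb)\,\psi\Big(g,\ \frac{e-tda}{1+tb},\ \ell_1+\ell_2(1+tb)^\theta\Big),$$
$$t\mapsto(1+ta)\,\psi\Big(g+\frac{tdb}{1+ta},\ e-\frac{tdb}{1+ta},\ \ell_1(1+ta)^\theta+\ell_2\Big)$$
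*have second derivative at most $\kappa\,d\,(a^2+b^2)$ at $t=0$.*

*Proof.* Let $\eta=\kappa^2/72$. The integral of $1/(1+|z|)$ diverges. So there is a continuous even function $\varphi$ with $0\le\varphi(z)\le\eta/(1+|z|)$ and $\int\varphi=2$, supported on $[-\Lambda,\Lambda]$ for some $1\le\Lambda=\exp(O(1/\eta))$. Put
$$h(z)=\tfrac12\int|z-z'|\,\varphi(z')\,\mathrm dz'.$$
Then $h$ is even and convex, $h''=\varphi$, and $h(z)=|z|$ for $|z|\ge\Lambda$. Consequently
$$h(z)\ge\max\{|z|,h(0)\},\qquad h(0)>0,\qquad 0\le h(z)-zh'(z)\le\Lambda .$$

Let $\theta=\eta/\Lambda^2$, and define
$$\psi(g,e,\ell)=\frac2\kappa\Big[\nu\,h\Big(\frac e\nu\Big)+\Lambda\nu\,h\Big(\frac g{\Lambda\nu}\Big)\Big],\qquad d(g,e,\ell)=\min\{\nu+|e|,\ 2\Lambda\nu\}.$$
Here $\nu$ is the constant multiple of $\ell$ for which $\psi(0,0,\ell)=\ell$. Property (i) follows at once.

For (ii), each of the two functions equals $2/\kappa$ times a sum of two terms of the form $k\,h(\xi/k)$, where $\xi(t)$ is affine. With $z=\xi/k$,
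$$\big(k\,h(\xi/k)\big)''=\frac{h''(z)}{k}\,(\xi'-zk')^2+\big(h(z)-zh'(z)\big)\,k''.\tag{11}$$

Let $w=b$ for the first function and $w=a$ for the second. Then
$$k(t)=k(0)\big[(1-\omega)(1+tw)+\omega(1+tw)^{1+\theta}\big]$$
for some $\omega\in[0,1]$. Here $k(0)=\nu$ for the term in $e$, and $k(0)=\Lambda\nu$ for the term in $g$. At $t=0$ we have $k'=kw(1+\theta\omega)$ and $0\le k''\le2\theta kw^2$. So the second summand of (11) is at most $2\theta\Lambda^2\nu w^2\le2\eta\,d\,w^2$.

For the first summand, the four cases are as follows.

| Function | Term | $\xi(t)$ | $\xi'-zk'$ at $t=0$ |
|---|---|---|---|
| first | $e$ | $e-tda$ | $-da-(1+\theta\omega)\,eb$ |
| first | $g$ | $(1+tb)\,g$ | $-\theta\omega\,gb$ |
| second | $e$ | $(1+ta)\,e-tdb$ | $-db-\theta\omega\,ea$ |
| second | $g$ | $(1+ta)\,g+tdb$ | $db-\theta\omega\,ga$ |

This summand vanishes unless $|z|\le\Lambda$, so assume that $|z|\le\Lambda$.

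- For a term in $e$, this means $|e|\le\Lambda\nu$. Then $d=\nu+|e|$, so $|e|\le d$ and $h''(z)/k\le\eta/d$.
- For a term in $g$, it means $|g|\le\Lambda^2\nu$. Then $\theta|g|\le d$ and $h''(z)/k\le\eta/(\Lambda\nu)\le2\eta/d$.

In all four cases $|\xi'-zk'|\le2d\,(|a|+|b|)$. So the first summand of (11) is at most $16\eta\,d\,(a^2+b^2)$.

Adding the two terms and multiplying by $2/\kappa$ bounds the second derivative by $(72\eta/\kappa)\,d\,(a^2+b^2)=\kappa\,d\,(a^2+b^2)$. ∎
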